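# Low-rank updates of eigendecompositions and linear matrix equations in nearly quadratic time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krylov methods update the solution of a Sylvester equation quickly when the correction has low numerical rank. For dense coefficients, we show that no such property is needed. We give a randomized algorithm that maintains a diagonalization, with backward error $\delta$, of an arbitrary $n\times n$ matrix of norm at most one under $T$ rank-one updates. Each update takes $\mathcal O(n^2b^4)$ operations on $\mathcal O(b)$-bit numbers, where $b=\log(nT/(\delta\rho))$ and $\rho$ is the failure probability. The matrices may be nonnormal or defective, and an update may depend on everything computed before it. The main ingredient is a proof that eight tiny random rank-one perturbations per update keep the eigenproblem polynomially well conditioned. As a consequence, the solution of a Sylvester or Lyapunov equation with bounded coefficients can be maintained, as a product of two matrices, in nearly quadratic time. A prescribed bound on the inverse of the Sylvester operator enters the cost only through its logarithm. Maintaining all entries of the solution explicitly at this cost would yield a nearly cubic algorithm for detecting 4-cliques.

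## 1. Introduction

Consider the Sylvester equation
$$
AX+XB=C,\qquad A\in\mathbb C^{n\times n},\quad B\in\mathbb C^{m\times m},\quad C\in\mathbb C^{n\times m}.\tag{1.1}
$$
It is uniquely solvable exactly when
$$
\operatorname{sep}(A,-B):=\min_{\|Z\|_F=1}\|AZ+ZB\|_F
$$
is positive. In damping optimization and in the Newton method for Riccati equations, one meets long sequences of such equations, each differing from the previous one by a matrix of low rank. For linear systems, the Sherman–Morrison formula absorbs a rank-one change in quadratic time, whatever the matrix. We ask whether (1.1) can be updated equally fast.

For $m=n$, solving the new equation from scratch by the Bartels–Stewart method [4] takes $\mathcal O(n^3)$ operations. Operator versions of the Sherman–Morrison–Woodbury formula [20] do not lower this order in general, because a rank-one change of $A$ is a rank-$n$ change of the Sylvester operator.

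Kressner, Massei and Robol [19] instead use the fact that the correction to $X$ solves a Sylvester equation with a right-hand side of low rank. When the numerical ranges of $A$ and $-B$ are well separated, the correction has low numerical rank [6] and a Krylov method can compute it. Related methods exist for matrix functions [5] and quadratic equations [18]. In general, however, the correction is not compressible. For example, take the stable matrix $A=\mathrm i\operatorname{diag}(1,\dots,n)-\eta I$ and $B=A^*$, and change all entries of $C$ from $0$ to $-1$. The correction, multiplied by $2\eta$, differs from the identity by at most $2\eta n$ in norm.

In this work we update an eigendecomposition of a block matrix associated with (1.1). For Hermitian matrices, such updates are classical: one solves a secular equation [8] and applies a Cauchy matrix by the fast multipole method [14]. Without symmetry, one update can make the matrix defective, the eigenvalues do not interlace, and errors may be amplified by successive changes of basis. We overcome these difficulties and obtain three results.

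1. **Eigendecompositions (Theorem 3.4).** A backward stable diagonalization of any matrix of norm at most one can be maintained, with high probability, in $n^2$ times a polylogarithmic number of bit operations per rank-one update. Logarithmic precision suffices. The updates may be chosen with knowledge of all earlier outputs and random choices.
2. **Linear matrix equations (Theorem 4.1).** For coefficients of norm at most one, the solution of (1.1) can be maintained in the form $X\approx YZ$ at the same cost, with $n$ replaced by $n+m$. The output is accurate whenever $\operatorname{sep}(A,-B)\ge1/\kappa$, and the prescribed number $\kappa$ enters only through $\log\kappa$. The sequence may pass through singular equations.
3. **Explicit solutions (Proposition 4.3).** Returning all entries of $X$ at this cost would detect 4-cliques in nearly cubic time, even if solutions are requested only for stable Lyapunov equations.

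To our knowledge, the first two are the first bounds of this order for general matrices in finite precision. Frandsen and Sankowski [12] update Frobenius normal forms of generic matrices in nearly quadratically many field operations; see [7] for recent developments. Over the rationals, the underlying Krylov bases have $n^2$ entries whose length grows linearly with $n$, so these counts do not give quadratic bit complexity. Finite precision bounds for dynamic inverses and determinants are proved in [1]. The closest numerical work is [16], which uses diagonal-plus-rank-one eigenproblems and Cauchy-like matrices for the Lyapunov equations of damping optimization, without a worst-case guarantee for defective or nearly defective matrices.

Regularizing an eigenproblem by a random perturbation goes back to Davies [10]. Banks, Garza-Vargas, Kulkarni and Srivastava [2] use one dense Gaussian perturbation to diagonalize a fixed matrix in nearly matrix multiplication time; see also [9] for the Schur form in logarithmic precision. One such perturbation also regularizes a sequence of updates fixed in advance. It does not protect against a user who sees the eigenvectors: if $v$ is a unit eigenvector for $\lambda_1$, adding $(\lambda_2-\lambda_1)vv^*$ creates a double eigenvalue. Drawing a new dense perturbation would force a new diagonalization. Our main technical result, Theorem 2.7, shows that fresh perturbations of constant rank suffice.

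Section 2 proves this regularization theorem. Section 3 describes and analyzes the updating algorithm. Section 4 treats matrix equations, and Section 5 discusses limitations.

Throughout, $n\ge2$, $\|\cdot\|$ is the 2-norm, and all unspecified constants are absolute. An *operation* is an arithmetic operation, rounding or comparison of fixed-point numbers. Input data and Gaussian samples are read to the working precision. Gaussian vectors are standard complex, so each entry has second absolute moment one.

## 2. Regularization by random low-rank perturbations

**Definition 2.1.** For $K\ge1$, a matrix $M\in\mathbb C^{n\times n}$ is *$K$-regular* if it has $n$ distinct eigenvalues at mutual distance at least $1/K$, and each of its $n$ spectral projectors has norm at most $K$.

For such a matrix, with spectrum $\Lambda(M)$, the spectral decomposition gives
$$
\|(zI-M)^{-1}\|\le nK/\operatorname{dist}(z,\Lambda(M)).\tag{2.1}
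$$

**Lemma 2.2.** If $M$ is $K$-regular and $\|F\|\le1/(8nK^2)$, then $M+F$ is $2nK$-regular.

*Proof.* Consider the circles of radius $1/(4K)$ about the eigenvalues of $M$. On them, the resolvent of $M$ has norm at most $4nK^2$. Hence the resolvent of $M+\theta F$, $0\le\theta\le1$, has norm at most $8nK^2$. Each circle therefore encloses exactly one eigenvalue of $M+F$. These eigenvalues are at least $1/(2K)$ apart, and the Cauchy integral bounds their projectors by $2nK$. ∎

### 2.1. Singular values and minors

We list the singular values of $N\in\mathbb C^{n\times n}$ in *increasing* order, $s_1\le\dots\le s_n$, and set
$$
\psi_j(N):=\sum_{i\ge j}s_i^{-2}\in[0,\infty].
$$
This sum is zero for $j>n$. Interlacing of singular values implies
$$
\psi_{j+r}(N+\Delta)\le\psi_j(N)\qquad\text{if }\operatorname{rank}\Delta\le r.\tag{2.2}
$$

Let $a_j(N)$ be the sum of the squared moduli of all minors of order $n-j$, with $a_n=1$ and $a_j=0$ for $j>n$. By the Cauchy–Binet formula,
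$$
a_j(N)=\sum_{|S|=j}\ \prod_{i\notin S}s_i^2,
$$
where $S$ runs over subsets of $\{1,\dots,n\}$. For invertible $N$, put $Q_r(N):=(r!\,a_r/a_0)^{1/r}$.

The inequalities in the next lemma are familiar from volume sampling [15]. Part (c) is an expected characteristic polynomial identity of the kind studied in [21].

**Lemma 2.3.**

(a) If $N$ is invertible, then $\psi_r(N)\le Q_r(N)$ and $(s_1s_2)^{-1}\le Q_2(N)$.

(b) If $\psi_{\ell+1}(N)<\infty$ and $j\ge\ell$, then $(j+1-\ell)\,a_{j+1}\le\psi_{\ell+1}\,a_j$.

(c) If $g,h$ are independent Gaussian vectors and $\gamma>0$, then
$$
\mathbb E\,a_j(N-\gamma gh^*)=a_j(N)+\gamma^2(j+1)^2a_{j+1}(N).
$$

*Proof.* (a) For $j<r$,
$$
(j+1)a_{j+1}=\sum_{|S|=j}\Big(\prod_{i\notin S}s_i^2\Big)\sum_{l\notin S}s_l^{-2}\ge a_j\psi_{j+1}\ge a_j\psi_r .
$$
Iterating gives the first claim. The second follows from $a_2/a_0\ge(s_1s_2)^{-2}$.

(b) A set $S$ of size $j+1$ contains at least $j+1-\ell$ indices $l>\ell$. For each of them, the term of $S$ in $a_{j+1}$ equals $s_l^{-2}$ times the term of $S\setminus\{l\}$ in $a_j$. Sum over $S$ and $l$.

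(c) The minor of $N-\gamma gh^*$ with rows $I$ and columns $J$ equals
$$
\det N(I,J)+\gamma\sum_{i\in I,\ l\in J}\pm\, g_i\overline{h_l}\,\det N(I\setminus\{i\},J\setminus\{l\}).
$$
The random variables $1$ and $g_i\overline{h_l}$ are orthonormal. Each minor of order $n-j-1$ arises from $(j+1)^2$ pairs $(I,J)$. ∎

**Lemma 2.4.** Let $F$ be a vector-valued function of $k$ independent Gaussian vectors that is affine in each of them, and let $\mu=\mathbb E\|F\|^2>0$. There is a constant $c_1\ge1$ such that
$$
\mathbb E\|F\|^{2p}\le c_1^{\,k}\mu^p\qquad\text{for }p=2\text{ and }p=-6/7 .
$$

*Proof.* First let $k=1$, let $F$ be scalar, and scale so that $\mu=1$. Then $F$ is distributed as $\alpha+\beta\zeta$, where $\zeta$ is Gaussian and $|\alpha|^2+|\beta|^2=1$. Its fourth moment is bounded, and the case $\beta=0$ is trivial. Otherwise $F$ has the density
$$
(\pi|\beta|^2)^{-1}\exp(-|x-\alpha|^2/|\beta|^2).
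$$
On $|x|\le1/4$ this density is at most one. This is clear if $|\beta|^2\ge1/2$. In the remaining case $|x-\alpha|^2\ge1/5$, which gives the bound $5/(\pi e)$. Since $|x|^{-12/7}$ is locally integrable in the plane, the negative moment is bounded too.

For vector-valued $F$, write $\|F\|^2/\mu$ as a convex combination of the variables $|F_i|^2/\mathbb E|F_i|^2$, omitting zero components. The function $x\mapsto x^p$ is convex for both exponents, so the scalar bound carries over.

For $k>1$, write $F=f+Lx$, where $x$ is the last Gaussian vector. Integration over $x$ gives at most $c_1(\|f\|^2+\|L\|_F^2)^p$. The pair $(f,L)$ is affine in each remaining vector and has mean squared norm $\mu$, so induction applies. ∎

### 2.2. A batch of random perturbations

The next lemma says that $k$ random rank-one terms repair up to about $k/2$ arbitrarily small singular values. We will apply it on $\log n$ scales, so it is essential that it loses only a constant factor.

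**Lemma 2.5.** Let $r\ge2$, $1\le k\le8r$ and $0\le2\ell\le k+1$, with $r,k,\ell$ integers. Let $N$ be a fixed matrix with $\psi_{\ell+1}(N)<\infty$, and let
$$
N'=N-\gamma\sum_{i=1}^kg_ih_i^*
$$
with independent Gaussian vectors $g_i,h_i$. Then $N'$ is almost surely invertible, and for a constant $c_2$,
$$
\big\|\gamma^2Q_r(N')\big\|_{L^{6/5}}\le c_2\big(1+\gamma^2\psi_{\ell+1}(N)\big).
$$

*Proof.* Set $\tilde a_j=(j!)^2\gamma^{2j}a_j$. By Lemma 2.3(c), one random term replaces $\tilde a_j$ by $\tilde a_j+\tilde a_{j+1}$ in expectation. Hence
$$
\mathbb E\,\tilde a_j(N')=\sum_{i=0}^k\binom ki\tilde a_{j+i}(N).\tag{2.3}
$$
Let $\omega=\max_{j\le k}\tilde a_j(N)$. This number is positive, because $\ell\le k$ and $a_{\min\{\ell,n\}}(N)>0$. By (2.3), $\mathbb E\,\tilde a_0(N')\ge\omega$.

Put $\theta=18r\,(1+\gamma^2\psi_{\ell+1}(N))$. For $k\le j<k+r$ we have $j+1-\ell\ge(j+1)/2$ and $j+1\le9r$. Lemma 2.3(b) gives
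$$
\tilde a_{j+1}(N)\le2(j+1)\gamma^2\psi_{\ell+1}(N)\,\tilde a_j(N)\le\theta\,\tilde a_j(N).
$$
Thus $\tilde a_j(N)\le\omega\theta^r$ for all $j\le k+r$, and (2.3) yields $\mathbb E\,\tilde a_r(N')\le2^k\omega\theta^r$.

Every minor of $N'$ is affine in each of the $2k$ Gaussian vectors $g_i,\overline{h_i}$. Lemma 2.4 shows that $\tilde a_0(N')>0$ almost surely. Combined with Hölder's inequality, it also gives
$$
\mathbb E\Big(\frac{\tilde a_r(N')}{\tilde a_0(N')}\Big)^{3/5}
\le\big(\mathbb E\,\tilde a_r(N')^2\big)^{3/10}\big(\mathbb E\,\tilde a_0(N')^{-6/7}\big)^{7/10}
\le c_1^{2k}(2^k\theta^r)^{3/5}.
$$
Now $(\gamma^2Q_r)^r=\tilde a_r/(r!\,\tilde a_0)$ and $(r!)^{1/r}\ge r/e$. Using $k\le8r$, we obtain
$$
\big\|\gamma^2Q_r(N')\big\|_{L^{3r/5}}\le c_1^{80/3}\,2^8\,e\,\theta/r .
$$
The claim follows because $3r/5\ge6/5$. ∎

We pass from singular values to eigenvalues by the following deterministic lemma. The use of the two smallest singular values to bound eigenvalue gaps is taken from [3].

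**Lemma 2.6.** Suppose that $\|M\|\le2$, $H\ge1$ and
$$
\int_{|z|\le3}\big(s_1(zI-M)\,s_2(zI-M)\big)^{-6/5}\,d^2z\le H .
$$
Then $M$ is $2H^{5/2}$-regular.

*Proof.* Let $g=H^{-5/2}$. Suppose that two eigenvalues $\lambda,\lambda'$, counted with multiplicity, satisfy $|\lambda-\lambda'|\le g$. For $|z-\lambda|\le g$, Weyl's inequality gives $s_1s_2\le|z-\lambda||z-\lambda'|\le2g^2$. The integral is then at least $\pi2^{-6/5}g^{-2/5}>H$, a contradiction.

Consequently, $(z-\lambda)(zI-M)^{-1}$ is holomorphic on $|z-\lambda|<g$. Its mean over this disc is the spectral projector $P$ of $\lambda$. Since $s_2\le5$ there, Jensen's inequality gives
$$
\|P\|\le5g\big(H/(\pi g^2)\big)^{5/6}\le2H^{5/2}.\qquad∎
$$

### 2.3. Adaptive sequences of updates

Let $M_t=\Delta_1+\dots+\Delta_t$ for $0\le t\le T$, where each $\Delta_t$ has rank at most one. Fix $\gamma\in(0,1]$. Let $D_0=\gamma\operatorname{diag}(1,\dots,n)$ and $R_i=\gamma g_ih_i^*$, with independent Gaussian vectors, and define
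$$
M_{t,j}:=M_t+D_0+\sum_{i=1}^{8t+j}R_i,\qquad 0\le t\le T,\quad 0\le j\le8 .\tag{2.4}
$$
The update $\Delta_{t+1}$ may depend arbitrarily on the past. Formally, we assume a filtration $(\mathcal F_t)$ such that $\Delta_1,\dots,\Delta_{t+1}$ and $R_1,\dots,R_{8t}$ are $\mathcal F_t$-measurable, while the family $(g_i,h_i)_{i>8t}$ is independent of $\mathcal F_t$.

**Theorem 2.7.** There is a constant $c_3$ such that the following holds for all $T\ge1$ and $\rho\in(0,1)$. With probability at least $1-\rho$, every matrix (2.4) of norm at most $2$ is $K$-regular, where $K=(nT/(\gamma\rho))^{c_3}$.

*Proof.* Fix $z\in\mathbb C$ and write $N_{t,j}=zI-M_{t,j}$. All but at most one of the diagonal entries of $D_0$ have distance at least $\gamma/2$ from $z$. Hence $\gamma^2\psi_2(N_{0,0})\le4n$. For $r\ge2$, define
$$
\mu_r:=\max_{0\le t\le T}\big\|1+\gamma^2\psi_{2r}(N_{t,0})\big\|_{L^{6/5}} .
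$$
We claim that
$$
\mu_r\le(1+c_2)\max\{\mu_{2r},\,1+4n\}.\tag{2.5}
$$

Let $t\ge r$. However the last $r$ updates were chosen, their sum has rank at most $r$. By (2.2),
$$
\psi_{2r}(N_{t,0})\le\psi_r\Big(N_{t-r,0}-\sum_{i=8(t-r)+1}^{8t}R_i\Big).
$$
These updates no longer appear on the right, and the $8r$ random terms there are independent of $\mathcal F_{t-r}$. Condition on $\mathcal F_{t-r}$, and apply Lemma 2.3(a) and Lemma 2.5 with $k=8r$ and $\ell=4r-1$. This gives the bound $(1+c_2)\mu_{2r}$ for this $t$.

For $1\le t<r$, discard all $t$ updates in the same way, and apply Lemma 2.5 to $N_{0,0}$ with $k=8t$ and $\ell=1$. This gives the bound $(1+c_2)(1+4n)$, which also holds for $t=0$. Thus (2.5) is proved.

Since $\mu_r=1$ for $2r>n$, at most $\log_2n$ applications of (2.5) show that
$$
\mu_2\le(1+c_2)^{\log_2n}(1+4n)=n^{\mathcal O(1)} .
$$

Next, for $t\ge1$ we write
$$
N_{t,j}=(N_{t-1,0}-\Delta_t)-\sum_{i=8(t-1)+1}^{8t+j}R_i .
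$$
The matrix in parentheses is $\mathcal F_{t-1}$-measurable, and by (2.2) its value of $\psi_5$ is at most $\psi_4(N_{t-1,0})$. Apply Lemma 2.5 conditionally, with $r=2$, $k=8+j$ and $\ell=4$. For $t=0$ and $j\ge1$, apply it to $N_{0,0}$ with $r=2$, $k=j$ and $\ell=1$. In both cases Lemma 2.3(a) yields
$$
\mathbb E\big(s_1(N_{t,j})\,s_2(N_{t,j})\big)^{-6/5}\le n^{\mathcal O(1)}\gamma^{-12/5},
$$
uniformly in $z$.

Integrate over $|z|\le3$, and use Markov's inequality and a union bound over the at most $9(T+1)$ matrices. With probability at least $1-\rho$, all the integrals in Lemma 2.6 are at most $(nT/(\gamma\rho))^{\mathcal O(1)}$, and that lemma gives the claim. The remaining matrix $M_{0,0}=D_0$ is $\gamma^{-1}$-regular. ∎

## 3. Updating algorithm for the eigendecomposition

Let $\tau$ be a negative power of two. We store matrices $V,D,W$ with entries in $\tau\mathbb Z[\mathrm i]$, where $D=\operatorname{diag}(d_1,\dots,d_n)$ and the columns of $V$ have norms in $[1/2,2]$. Such a triple *represents $M$ with residuals $(\alpha,\beta)$* if
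$$
\|VW-I\|\le\alpha,\qquad\|VDW-M\|\le\beta .
$$
Algorithm 1 starts from $(I,D_0,I)$ and follows the matrices (2.4).

> **Algorithm 1.** Updating a diagonalization after the change $uv^*$.
>
> **procedure** update$(u,v)$
>
> - Repeat eight times: draw Gaussian vectors $g,h$ and call rank_one$(\sqrt\gamma\,g,\sqrt\gamma\,h)$.
> - Call rank_one$(u,v)$.
>
> **procedure** rank_one$(u,v)$
>
> 1. Round $Wu$ and $V^*v$, with entrywise error $\mathcal O(\tau)$, to vectors $p,q$ with *nonzero* entries in $\tau\mathbb Z[\mathrm i]$.
> 2. Compute the eigenvalues of $S=D+pq^*$.
> 3. Replace $(V,D,W)$ by the rounded matrices (3.3).

The order of the calls matters. The random terms are drawn after $uv^*$ has been fixed, but they are applied before it. The algorithm thus visits $M_{t-1,0},\dots,M_{t-1,8},M_{t,0}$. It never has to diagonalize the possibly defective matrix $M_{t-1,0}+\Delta_t$.

### 3.1. Cauchy sums

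Steps 2 and 3 use a simple form of the multipole method [13].

**Lemma 3.1.** Let $L\ge n$. Let $d_i,z_j,x_i$, $1\le i,j\le n$, have modulus at most $L$, and suppose that $|z_j-d_i|\ge1/L$ for all $i,j$. Then all sums
$$
\sum_i\frac{x_i}{z_j-d_i},\qquad\sum_i\frac{x_i}{(z_j-d_i)^2}
$$
can be computed with absolute error $1/L$ in $\mathcal O(n\log^2L)$ operations on $\mathcal O(\log L)$-bit numbers.

*Proof.* Use $\mathcal O(\log L)$ nested dyadic grids, with side lengths $h$ ranging from at least $2L$ to at most $1/(4L)$. Each pair $(d_i,z_j)$ has a unique level at which its two cells do not touch, but their parents touch or coincide. For a given $z_j$, at most 27 cells occur per level.

If $o$ is the center of such a cell and the cell contains $d_i$, then $|d_i-o|\le h/\sqrt2$ and $|z_j-o|\ge3h/2$. Therefore
$$
\frac1{z_j-d_i}=\frac1{z_j-o}\sum_{l\ge0}\Big(\frac{d_i-o}h\Big)^l\Big(\frac h{z_j-o}\Big)^l
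$$
converges with ratio below $1/2$. For this series and its derivative in $z_j$, $\mathcal O(\log L)$ terms suffice. Locate the nonempty cells by sorting, accumulate their moments $\sum x_i((d_i-o)/h)^l$, and evaluate. This costs $\mathcal O(n\log L)$ operations per level. Both bases of the powers have modulus below one, so rounding errors are amplified by at most $L^{\mathcal O(1)}$. ∎

### 3.2. Step 2: The secular equation

In place of interlacing we use path lifting, an idea from polynomial root finding [22, 17]. All $n$ roots are followed simultaneously along the preimages of one random ray.

**Lemma 3.2.** Let $L\ge n$, and let $S=D+pq^*$ be $L$-regular. Suppose that
$$
|d_i|\le L,\qquad|d_i-d_l|\ge1/L\ \ (i\ne l),\qquad|p_iq_i|\ge1/L,\qquad\|p\|\|q\|\le L .
$$
For $0<\eta\le1/(8L)$, there is a randomized procedure that either returns all eigenvalues of $S$ with error at most $\eta$ or reports failure. It fails with probability at most $1/2$, and it takes $\mathcal O(n^2\log^3(L/\eta))$ operations on $\mathcal O(\log(L/\eta))$-bit numbers.

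*Proof.* Define
$$
\varphi(z)=\sum_i\frac{p_i\overline{q_i}}{z-d_i},\qquad d(z)=\min_i|z-d_i| .
$$
For $w\ne0$, the characteristic polynomial of $D+pq^*/w$ is $(1-\varphi(z)/w)\prod_i(z-d_i)$. It does not vanish at any $d_i$, so its roots are the solutions of $\varphi(z)=w$. If $d(z)\le1/(2L)$, the terms of $\varphi(z)$ other than that of the nearest pole sum to at most $2L^2$ in modulus. It follows that
$$
\frac1{L(|\varphi(z)|+2L^2)}\le d(z)\le\frac L{|\varphi(z)|}.\tag{3.1}
$$

*Acceptance test.* Put $\sigma=\eta/(2L^3)$. If $|w-1|\le\sigma$, then $D+pq^*/w$ is within $2\sigma L$ of $S$. By (2.1) and continuity, it has exactly one eigenvalue in each of the $n$ disjoint discs of radius $\eta$ about the eigenvalues of $S$. Hence points $z_1,\dots,z_n$ are a correct answer if $|\varphi(z_j)-1|\le\sigma$ for all $j$ and their mutual distances exceed $2\eta$. We check this directly, in $\mathcal O(n^2)$ operations. We use enough precision to certify all points that satisfy these conditions with $\sigma/2$ and $4\eta$ in place of $\sigma$ and $2\eta$.

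*Choice of the ray.* Choose $\theta$ uniformly from $\{l/(4n):0\le l<4n\}$, and let
$$
\Sigma=\{w\ne1:\ |\arg(w-1)-\theta|<1/(8n)\}.
$$
The $4n$ possible sectors are disjoint and lie in $\operatorname{Re}w>1$. The rational function $\varphi$ has degree $n$, hence at most $2n-2$ critical values. With probability at least $1/2$, none of them lies in $\Sigma$. Assume this from now on.

Since $\varphi(\infty)=0\notin\Sigma$, the function $\varphi$ has $n$ univalent inverse branches $\chi_1,\dots,\chi_n:\Sigma\to\mathbb C$. By (3.1), they are bounded by $2L$. With $\epsilon_0=10^{-3}$, set
$$
r_k=10^5L^3\Big(1-\frac{\epsilon_0}{16n}\Big)^k,\qquad w_k=1+r_ke^{\mathrm i\theta},\qquad \varrho_k=\frac{r_k}{16n}.
$$
The disc of radius $\varrho_k$ about $w_k$ lies in $\Sigma$, and $|w_{k+1}-w_k|=\epsilon_0\varrho_k$. At stage $k$ we maintain, for each branch $\chi$, a point
$$
z=\chi(w)\quad\text{with}\quad|w-w_k|\le\epsilon_0\varrho_k .\tag{3.2}
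$$

*Initialization.* The points $z_i=d_i+p_i\overline{q_i}/w_0$ satisfy $|\varphi(z_i)-w_0|\le2L^2$, whereas $\epsilon_0\varrho_0\ge6L^2$. So (3.2) holds, also after sufficiently accurate rounding. By (3.1) and connectedness, each branch maps the initial disc to within distance less than $1/(2L)$ of a single pole. The $n$ points therefore belong to different branches.

*Newton step.* Replace $z$ by
$$
z_+=z+\frac{w_{k+1}-\varphi(z)}{\varphi'(z)}+e,
$$
where the computational error $e$ is required to satisfy $|e\,\varphi'(z)|\le\epsilon_0\varrho_k/4$. Then $z_+=z+\chi'(w)\zeta_0$, with
$$
|\zeta_0-(w_{k+1}-w)|\le\tfrac14\epsilon_0\varrho_k,\qquad|\zeta_0|\le\tfrac94\epsilon_0\varrho_k .
$$
The branch $\chi$ is univalent on the disc of radius $\varrho_k/2$ about $w$. By Koebe's quarter theorem, the image of this disc contains the disc of radius $|\chi'(w)|\varrho_k/8$ about $z$. Thus
$$
\Phi(\zeta):=\chi^{-1}(z+\chi'(w)\zeta)-w
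$$
is holomorphic for $|\zeta|<\varrho_k/8$, is bounded by $\varrho_k/2$, and satisfies $\Phi(0)=0$ and $\Phi'(0)=1$. The Schwarz lemma gives $|\Phi(\zeta)-\zeta|\le40|\zeta|^2/\varrho_k$. Hence $z_+=\chi(w_+)$, where
$$
|w_+-w_{k+1}|\le\big(\tfrac14+40\cdot\tfrac{81}{16}\epsilon_0\big)\epsilon_0\varrho_k\le\epsilon_0\varrho_{k+1}.
$$
This preserves (3.2).

*Termination and cost.* Stop as soon as $r_k\le\sigma/4$, which takes $\mathcal O(n\log(L/\eta))$ stages. The last disc lies in $|w-1|\le\sigma/2$. By connectedness, each branch maps it to within $\eta$ of one eigenvalue of $S$, and different branches correspond to different eigenvalues. The computed points are at least $1/L-2\eta\ge6\eta$ apart, so they are accepted.

Along the path, (3.1) bounds $1/d(z)$ and $|\varphi'(z)|$ by $L^{\mathcal O(1)}$. Cauchy's estimate gives $1/|\varphi'(z)|=|\chi'(w)|\le4L/\varrho_k$. The required error bound is therefore attained with $\mathcal O(\log(L/\eta))$ bits. By Lemma 3.1, one stage for all $n$ branches costs $\mathcal O(n\log^2(L/\eta))$ operations. A run along a bad ray is stopped, and reported as a failure, if it exceeds these bounds on time and word length. ∎

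### 3.3. Step 3: The eigenvectors

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $S$, and put
$$
y_j=(\lambda_jI-D)^{-1}p,\qquad x_j^*=q^*(\lambda_jI-D)^{-1}.
$$
These are right and left eigenvectors, so the spectral projectors of $S$ are $y_jx_j^*/(x_j^*y_j)$. Define
$$
V_+(:,j)=\frac{Vy_j}{\|Vy_j\|},\qquad D_+=\operatorname{diag}(\lambda_j),\qquad W_+(j,:)=\frac{\|Vy_j\|}{x_j^*y_j}\,x_j^*W .\tag{3.3}
$$
Then
$$
V_+W_+=VW,\qquad V_+D_+W_+=VSW.\tag{3.4}
$$
Because of these identities, earlier residuals are not multiplied by any condition number.

**Lemma 3.3.** There is a constant $c_4$ with the following property. Let $M$ and $M'=M+uv^*$ be $K$-regular, with $\|M\|,\|M'\|,\|u\|,\|v\|\le2$. Let $(V,D,W)$ represent $M$ with residuals $(\alpha,\beta)$, where $\alpha,\beta,\tau\le(nK)^{-c_4}$. With probability at least $1/2$, rank_one returns a triple that represents $M'$ with residuals
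$$
\alpha'=\alpha+(nK)^{c_4}\tau,\qquad\beta'=\beta+12\alpha+(nK)^{c_4}\tau .
$$
Otherwise it reports failure. It takes $\mathcal O(n^2\log^3(1/\tau))$ operations on $\mathcal O(\log(1/\tau))$-bit numbers.

*Proof.* We write $\mathcal P$ for bounds of the form $(nK)^{\mathcal O(1)}$ whose exponents do not depend on $c_4$. The constant $c_4$ is taken sufficiently large.

Since $VDV^{-1}=VDW(VW)^{-1}$, we have
$$
\|VDV^{-1}-M\|\le\beta+6\alpha .\tag{3.5}
$$
By Lemma 2.2, $VDV^{-1}$ is $2nK$-regular. Its spectral projectors are the products of the columns of $V$ with the corresponding rows of $V^{-1}$. Therefore
$$
\|V\|\le2\sqrt n,\qquad\|V^{-1}\|\le4n^{3/2}K,\qquad\|W\|\le8n^{3/2}K .\tag{3.6}
$$

By Step 1, $\|Vp-VWu\|$ and $\|q^*V^{-1}-v^*\|$ are at most $\mathcal P\tau$. It follows that
$$
\|VSV^{-1}-M'\|\le\beta+10\alpha+\mathcal P\tau,\qquad\|VSW-M'\|\le\beta+12\alpha+\mathcal P\tau .\tag{3.7}
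$$
Thus $VSV^{-1}$ is $2nK$-regular and $S$ is $\mathcal P$-regular. Moreover, $|d_i|,|\lambda_j|\le3$ and $|p_iq_i|\ge\tau^2$. The hypotheses of Lemma 3.2 hold with $L=\mathcal P/\tau^2$.

We next bound the denominators in (3.3). By (3.1), $|\lambda_j-d_i|\ge1/(3L^3)$. Both $x_j$ and $y_j$ have norm at least $\tau/6$, and so
$$
\|Vy_j\|\ge\tau/\mathcal P,\qquad|x_j^*y_j|\ge\|x_j\|\|y_j\|/L\ge\tau^2/(36L).
$$
The formulas (3.3) consist of a bounded number of layers of sums, products, quotients and norms. All intermediate quantities and all reciprocals of denominators are at most $L^{\mathcal O(1)}$. Computing the eigenvalues and the sums with error $\eta=L^{-c}$, for a large constant $c$, therefore gives the entries of (3.3) with error at most $\tau$.

For each fixed $l$, the $n$ numbers
$$
(Vy_j)_l=\sum_i\frac{V_{li}\,p_i}{\lambda_j-d_i}
$$
are obtained by one application of Lemma 3.1, with a power of $L$ in place of $L$. The same holds for $(x_j^*W)_l$. These $2n$ applications cost $\mathcal O(n^2\log^2L)$ operations, which also covers the remaining work in Steps 1 and 3.

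Finally, $V_+$ is an eigenvector matrix of $VSV^{-1}$ with unit columns, and $W_+=V_+^{-1}VW$. As in (3.6), both have norm at most $\mathcal P$, independently of $\tau$. Rounding to $\tau\mathbb Z[\mathrm i]$ thus keeps the column norms in $[1/2,2]$ and changes the products in (3.4) by at most $\mathcal P\tau$. Together with (3.7), this proves the lemma. ∎

### 3.4. Residual and complexity

**Theorem 3.4.** Let $T\ge1$, $\delta,\rho\in(0,1/2]$ and $b=\log(nT/(\delta\rho))$. Consider a sequence
$$
M_0=0,\qquad M_t=M_{t-1}+u_tv_t^*\quad(1\le t\le T),
$$
with $\|M_t\|\le1$ and $\|u_t\|,\|v_t\|\le2$. Each update may depend on all earlier outputs and random choices. For suitable $\gamma$ and $\tau$, Algorithm 1 processes each update in $\mathcal O(n^2b^4)$ operations on $\mathcal O(b)$-bit numbers. With probability at least $1-\rho$, its outputs satisfy, for all $t$ simultaneously,
$$
\|V_tD_tV_t^{-1}-M_t\|\le\delta,\qquad\|V_tW_t-I\|\le\delta,\qquad\|V_t\|\|V_t^{-1}\|\le\Big(\frac{nT}{\delta\rho}\Big)^{\mathcal O(1)},
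$$
and $D_t$ has distinct diagonal entries.

*Proof.* Let $\gamma$ be the largest power of two not exceeding $\delta\rho/(100nT)$. The random variable
$$
\gamma n+\frac\gamma2\sum_{i=1}^{8T}\big(\|g_i\|^2+\|h_i\|^2\big)
$$
has mean at most $9\gamma nT$. Except with probability $\rho/4$, it is at most $\delta/2$. In that case every visited matrix $M_{t,j}$ is within $\delta/2$ of $M_t$, and all arguments of rank_one have norm at most $2$. By Theorem 2.7, outside a further event of probability $\rho/4$, all visited matrices are $K$-regular with $K=2^{\mathcal O(b)}$.

There are $9T$ calls of rank_one. We repeat a failed call, allowing $\lceil\log_2(36T/\rho)\rceil=\mathcal O(b)$ attempts. The probability that some call satisfies the hypotheses of Lemma 3.3 but fails in every attempt is at most $\rho/4$.

The initial residuals vanish. Choose $\tau\le\gamma$ to be the largest power of two with
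$$
13\,(9T)^2(nK)^{c_4}\,\tau\le\min\{(nK)^{-c_4},\ \delta/14\}.
$$
Then $\log(1/\tau)=\mathcal O(b)$. By induction, Lemma 3.3 applies to every call, and after $k$ calls
$$
\alpha\le k(nK)^{c_4}\tau,\qquad\beta\le13k^2(nK)^{c_4}\tau .
$$
The assertions now follow from (3.5), (3.6) and Lemma 2.2. On the exceptional events, the bounds on time and word length are enforced by stopping. ∎

Any matrix of norm at most one can be loaded by $n$ updates, one for each column. Starting from zero is therefore no restriction, and the initialization costs $\mathcal O(n^3b^4)$ operations. Larger norms are handled by scaling and contribute only their logarithm to $b$. A change of rank $r$ is processed as $r$ updates.

## 4. Application to linear matrix equations

### 4.1. The solution in factored form

The solution of (1.1) is a block of a spectral projector of a block triangular matrix. This projector is well conditioned whenever the equation is, even if individual eigenvectors are not. The perturbation argument below follows Stewart [23].

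**Theorem 4.1.** Let $\kappa\ge1$, $\varepsilon,\rho\in(0,1/2]$ and $b=\log((n+m)T\kappa/(\varepsilon\rho))$. Suppose that $A,B,C$ start from zero and undergo $T$ updates, each adding to one of them a matrix $uv^*$ with $\|u\|,\|v\|\le2$. Suppose that $\|A\|,\|B\|,\|C\|\le1$ throughout. The updates may depend on all earlier outputs and random choices.

There is a randomized algorithm that takes $\mathcal O((n+m)^2b^4)$ operations on $\mathcal O(b)$-bit numbers per update and has the following property with probability at least $1-\rho$. After every update for which $\operatorname{sep}(A,-B)\ge1/\kappa$, it returns $Y\in\mathbb C^{n\times m}$ and $Z\in\mathbb C^{m\times m}$ such that the solution $X$ of (1.1) satisfies
$$
\|YZ-X\|\le\varepsilon .
$$

*Proof.* Put $\xi=1+\kappa\sqrt{n+m}$ and $\delta=\varepsilon/(100\xi^6)$. Apply Theorem 3.4 to $M/2$, where
$$
M=\begin{bmatrix}A&-C\\0&-B\end{bmatrix}.
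$$
Consider a time at which $\operatorname{sep}(A,-B)\ge1/\kappa$. Then $\|X\|\le\xi-1$. Define
$$
U=\begin{bmatrix}I&X\\0&I\end{bmatrix},\qquad\Pi=\begin{bmatrix}0&0\\0&I\end{bmatrix},\qquad P=U\Pi U^{-1}=\begin{bmatrix}0&X\\0&I\end{bmatrix}.
$$
The matrices $U$, $U^{-1}$ and $P$ have norm at most $\xi$, and $U^{-1}MU=\operatorname{diag}(A,-B)$. The matrix $\widehat M=2VDV^{-1}$ thus satisfies
$$
U^{-1}\widehat MU=\operatorname{diag}(A,-B)+F,\qquad\|F\|_F\le f:=2\sqrt{n+m}\,\xi^2\delta\le\frac1{8\kappa}.
$$

The range of $\begin{bmatrix}H\\I\end{bmatrix}$ is invariant under $U^{-1}\widehat MU$ if
$$
AH+HB=-F_{12}-F_{11}H+HF_{22}+HF_{21}H .
$$
Applying the inverse Sylvester operator to the right-hand side defines a continuous map of the ball $\|H\|_F\le2\kappa f$ into itself, because $2\kappa f\le1/4$. By Brouwer's theorem, there is a solution $H$ in this ball. The operator $H'\mapsto H'A+BH'$ is the transpose of the Sylvester operator under the trace pairing, so it has the same singular values. The same argument gives an invariant subspace spanned by $\begin{bmatrix}I\\H'\end{bmatrix}$, with $\|H'\|_F\le2\kappa f$.

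Let $G=\begin{bmatrix}I&H\\H'&I\end{bmatrix}$, so that $\|G-I\|\le2\kappa f$. The projector $\widehat P=UG\Pi G^{-1}U^{-1}$ has rank $m$, commutes with $\widehat M$, and satisfies
$$
\|\widehat P-P\|\le6\kappa f\xi^2\le12\xi^5\delta\le\frac\varepsilon{8\xi}.
$$

Since $\widehat M$ has simple eigenvalues, every column $v$ of $V$ satisfies $\widehat Pv=0$ or $\widehat Pv=v$. Let $v_2$ consist of the last $m$ entries of $v$. In the first case, $\|v_2\|\le\|Pv\|\le\|v\|/(8\xi)$. In the second, $\xi\|v_2\|\ge\|Pv\|\ge\frac78\|v\|$. The index set $J$ of columns of the second kind is therefore found by comparing $\|v_2\|/\|v\|$ with $1/(2\xi)$. This takes $\mathcal O((n+m)^2)$ operations.

Finally, $V(:,J)\,W(J,:)=\widehat P\,VW$ differs from $P$ by at most $\varepsilon/8+(\xi+1)\delta\le\varepsilon$. Taking the upper right block, we return
$$
Y=V(1:n,\,J),\qquad Z=W(J,\,n+1:n+m).\qquad∎
$$

Nothing is assumed about $\operatorname{sep}(A,-B)$ at other times, so a singular intermediate equation does not affect later answers. For $m=n$, the factors provide a product with $X$ or $X^*$ in $\mathcal O(n^2)$ operations, as an explicit dense matrix would. A single entry costs $\mathcal O(n)$ operations, and the diagonal or the trace costs $\mathcal O(n^2)$.

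**Remark 4.2.** Consider the Newton method for the Riccati equation $AX+XA^*-XB_UB_U^*X=C$, where $B_U$ has $r$ columns. As exploited in [19], consecutive Lyapunov equations differ by matrices of rank $\mathcal O(r)$, which are determined by the products $X_kB_U$. These updates depend on earlier outputs, as Theorem 4.1 permits. Each step after the first thus costs $\mathcal O(rn^2b^4)$ operations, with no condition on numerical ranges. Here $b$ must include the logarithms of bounds on the coefficients and on the inverse Lyapunov operators along the iteration.

### 4.2. The explicit solution

The Sherman–Morrison formula returns all entries of the new inverse. The following reduction indicates that this feature should not be expected for (1.1).

**Proposition 4.3.** Let $a>0$. Suppose that, in the setting of Theorem 4.1 with $m=n$ and $T,\kappa\le n^{\mathcal O(1)}$, some algorithm returns all entries of $X$ with error at most $1/2$ in $\mathcal O(n^{2+a})$ bit operations per update. Then a 4-clique in a graph with $q$ vertices can be detected in $\mathcal O(q^{3+a})$ bit operations, with the same success probability. The reduction uses solutions only of stable Lyapunov equations with right-hand side of rank at most one.

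*Proof.* Let $\Gamma$ be the adjacency matrix. Set $n=2q$, $\Omega=\operatorname{diag}(1,\dots,q)$, $\eta=1/(8q^2)$ and
$$
U=\begin{bmatrix}I&0\\\Gamma&I\end{bmatrix},\qquad
A=U\begin{bmatrix}\mathrm i\Omega&0\\0&0\end{bmatrix}U^{-1}-\eta I=\begin{bmatrix}\mathrm i\Omega&0\\\mathrm i\Gamma\Omega&0\end{bmatrix}-\eta I .
$$
The matrix $A$ is stable, and
$$
\operatorname{sep}(A,-A^*)\ge\frac{2\eta}{\|U\|^2\|U^{-1}\|^2}\ge q^{-\mathcal O(1)} .
$$

For a vertex $x$, let $s$ be column $x$ of $\Gamma$, and let $c=U\begin{bmatrix}s\\0\end{bmatrix}$. The solution of $AX+XA^*=-cc^*$ is
$$
X=U\begin{bmatrix}E&0\\0&0\end{bmatrix}U^*,\qquad E_{jl}=\frac{s_js_l}{2\eta-\mathrm i(j-l)}.
$$
Its lower right block is $X_{22}=\Gamma E\Gamma$. The matrix $2\eta E$ has diagonal $s$ and off-diagonal entries of modulus at most $2\eta$. Hence every entry of $2\eta X_{22}$ is within $2\eta q^2=1/4$ of the corresponding entry of the integer matrix $\Gamma\operatorname{diag}(s)\Gamma$. The error of the algorithm adds at most $\eta\le1/8$, so rounding recovers this matrix exactly.

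Its $(y,z)$ entry counts the common neighbors of $x$, $y$ and $z$. The vertex $x$ lies in a 4-clique exactly when this count is positive for some triangle $\{x,y,z\}$.

Loading $A$ and $B=A^*$ and running through all vertices $x$ takes $\mathcal O(q)$ updates and $\mathcal O(q^3)$ further operations on $\mathcal O(\log q)$-bit numbers. Dividing the equation by a suitable power of $q$ enforces the norm bounds without changing $X$. ∎

The best bound for 4-clique detection known to us is the cost of multiplying a $q\times q^2$ matrix by a $q^2\times q$ matrix [11]. We know of no algorithm with running time $q^{3+o(1)}$.

## 5. Concluding remarks

With high probability, eigendecompositions of general matrices and factored solutions of Sylvester equations can be updated in quadratic time, up to polylogarithmic factors. No assumption on normality or on the numerical rank of the correction is required, and the conditioning of the equation enters only logarithmically.

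These are complexity results. The constant in the word length $\mathcal O(b)$ is large, we have not optimized it, and we report no numerical experiments. The algorithm stores dense matrices, so the method of [19] remains preferable for large sparse problems with well separated spectra. Two questions are left open. The first is whether the updates can be made deterministic. The second is whether changes of single entries, with queries for single entries of $X$, can be handled in subquadratic time at logarithmic precision.
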